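\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{properties}{Properties}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{question}{Question}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{Deep Neural Networks and Lagrange Finite Elements:\\
A Short Proof of Exact Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Xu proved that deep neural networks with ReLU and ReLU$^2$ activations
represent every Lagrange finite element function exactly, with one pair of depth
and width bounds for vertex-convex meshes and another for arbitrary simplicial
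meshes. We give a short, self-contained proof of this theorem, including all
four bounds. It rests on a single identity: a finite element function is the
maximum of its polynomial pieces, each lowered by a ReLU penalty outside its own
element. No basis function is constructed, and all meshes are treated alike. The
resulting network is shallower and narrower than either pair of bounds requires.
\end{abstract}

\section{Introduction}
When a deep neural network (DNN) reproduces finite element functions exactly, it
inherits their error estimates. For the activation $\ReLU(t)=\max\{0,t\}$, Arora
et al.~\cite{arora} showed that every continuous piecewise linear function is a
DNN. He, Li, Xu and Zheng~\cite{helixuzheng} found economical networks for the
hat functions of a simplicial mesh whose vertex patches are convex. Longo et
al.~\cite{longo} removed this hypothesis by writing each patch as a union of
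auxiliary convex patches.

The corresponding theorem for elements of any order, with the activations
$\ReLU$ and $\ReLU^2$, is due to He and Xu~\cite[Theorem~4.2]{hexu}. Their proof
sorts the interpolation points by the faces that contain them, establishes five
lemmas on patches and barycentric coordinates, and derives two global formulas
for the nodal basis. One formula serves vertex-convex meshes. The other serves
arbitrary meshes and needs the hat function networks of~\cite{longo}. Starting
from the same networks, Opschoor and Schwab~\cite{opschoor} obtained a size
proportional to the number of degrees of freedom on shape-regular meshes. Hu and
S.~Xu~\cite{huxu} reached three hidden layers, with $\ReLU^k$ in the last one and
widths that grow with the mesh, by invoking the theorem that two hidden ReLU
layers represent all continuous piecewise linear functions. In a related
direction, Lai and Lim~\cite{lailim} proved that splines on hyperplane
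partitions are finite max--min combinations of polynomials.

Other constructions proceed element by element. Hu, Jin and S.~Xu~\cite{hujinxu}
and Hao, Huang and Yi~\cite{hao} switch each polynomial piece on and off with a
discontinuous activation, as was also done in~\cite[Section~7.1]{longo}. For
linear pieces, Jin~\cite{jin} uses ReLU alone and obtains equality outside a thin
neighborhood of the mesh skeleton. Thus the constructions on a given mesh follow
two routes:
\begin{enumerate}
\item They build hat functions or nodal basis functions first, and have to deal
with the way neighboring elements fit together.
\item They treat each element separately, and give up either the continuity of
the activations or equality near the skeleton.
\end{enumerate}
This suggests the following question.
\begin{question}\label{q}
Can the theorem of He and Xu, with its activations and its bounds, be proved
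element by element?
\end{question}

We work with the fully connected architecture of~\cite{hexu}. With
$u^0(\bm x)=\bm x\in\mathbb R^d$, it reads
\begin{equation}\label{eq:dnn}
\begin{cases}
[u^j(\bm x)]_i=\sigma_i^j\big([W^ju^{j-1}(\bm x)+\bm b^j]_i\big),
& 1\le i\le n_j,\quad 1\le j\le L,\\
u(\bm x)=W^{L+1}u^L(\bm x)+b^{L+1}.
\end{cases}
\end{equation}
\begin{notation}
$\Sigma^{1,2}_{n_{1:L}}$ is the set of scalar functions $u$ of the
form~\eqref{eq:dnn} in which every activation is
$\sigma_i^j=a\ReLU+b\ReLU^2$, with real coefficients $a,b$ chosen separately for
each neuron. We call $L$ the depth and $\max_jn_j$ the width.
\end{notation}

We answer Question~\ref{q} affirmatively. Let $u_T$ be the polynomial that agrees
with a finite element function $u_h$ on the element $T$, and let $\lambda_{T,i}$
be the barycentric coordinates of $T$. We show that, for a large constant $M$,
\begin{equation}\label{eq:intro}
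u_h=\max_{T}\Big\{u_T-M\sum_{i=1}^{d+1}\ReLU(-\lambda_{T,i})\Big\}
\end{equation}
on the whole domain. In a sum over elements, each term must vanish outside its
element, which calls for a discontinuous cutoff. In a maximum, each term only has
to stay below $u_h$, and a continuous penalty achieves this. The network adds up
the expression in braces one term at a time and keeps running maxima. The bounds
of~\cite{hexu} then follow from a double count.

The ingredients have earlier sources. Formula~\eqref{eq:intro} is modeled on
McShane's extension formula~\cite{mcshane} and on exact
penalization~\cite{clarke}. The estimate behind it is an elementary form of
Hoffman's error bound~\cite{hoffman}. Up to an additive constant, the sum
in~\eqref{eq:intro} is the membership test of~\cite{hao}, and it also occurs
in~\cite[Lemma~3]{hujinxu}. Carrying the input, a partial sum or a running
maximum through a narrow network is standard~\cite{hanin,kidger}. Our
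contribution is to combine these ideas in~\eqref{eq:intro} and to evaluate that
formula within the required depth and width. None of the cited results is assumed
in the proof of the representation theorem.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:formula}
proves~\eqref{eq:intro}, and Section~\ref{sec:dnn} turns it into a network.
Section~\ref{sec:approx} records an approximation result, and
Section~\ref{sec:concl} closes with some remarks.

\section{Preliminaries}\label{sec:prelim}
This section collects the definitions needed to state the theorem. Throughout,
$d,k\ge1$ are integers and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Simplicial meshes in $\mathbb R^d$.}
A simplicial mesh $\mathcal T$ is a finite nonempty family of closed
$d$-simplices, called elements, any two of which are disjoint or meet in a common
face. The compact set $\Omega=\bigcup_{T\in\mathcal T}T$ need not be convex. The
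mesh is \emph{vertex-convex} if, for each vertex, the union of the elements
containing it is convex. We regard the barycentric coordinates
$\lambda_{T,1},\dots,\lambda_{T,d+1}$ of $T$ as affine functions on
$\mathbb R^d$, so that $T$ is the set where all of them are nonnegative.

\paragraph{Lagrange finite element functions.}
Let $\mathbb P_k$ be the space of polynomials on $\mathbb R^d$ of degree at most
$k$, and let
\[
D=\dim\mathbb P_k=\binom{d+k}{d}\ge d+1 .
\]
A $P_k$ Lagrange finite element function is a function $u_h:\Omega\to\mathbb R$
that agrees on each closed element $T$ with some $u_T\in\mathbb P_k$. Such a
function is continuous.

\paragraph{Interpolation points and mesh constants.}
The interpolation points of $T$ are the $D$ points of $T$ whose barycentric
coordinates are integer multiples of $1/k$. Let $N$ be the number of distinct
interpolation points in the mesh, that is, the number of degrees of freedom. Let
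$\tau_0$ be the largest number of elements that share a vertex.

Two more symbols serve only to quote the bounds of~\cite{hexu}. For
$0\le\ell\le d$, let $\eta_\ell$ be the number of interpolation points that lie in
the relative interior of an $\ell$-dimensional face, so that
$\sum_\ell\eta_\ell=N$. Let $\tau_\ell$ be the largest number of elements that
contain one such point. Indices with $\eta_\ell=0$, namely $\ell\ge k$, are left
out of sums and maxima over $\ell$, and $\lceil\log_20\rceil=-\infty$.

\section{A global formulation of Lagrange finite element functions on arbitrary
meshes}\label{sec:formula}
In this section we prove~\eqref{eq:intro}. For $T\in\mathcal T$, define the
penalty
\[
\rho_T=\sum_{i=1}^{d+1}\ReLU(-\lambda_{T,i}).
\]
It is nonnegative, and its zero set is exactly $T$.

\begin{theorem}\label{thm:max}
For every $P_k$ Lagrange finite element function $u_h$ on $\mathcal T$ there is a
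constant $M\ge0$ such that
\begin{equation}\label{eq:max}
u_h=\max_{T\in\mathcal T}g_T\quad\text{on }\Omega,
\qquad\text{where}\quad g_T=u_T-M\rho_T .
\end{equation}
\end{theorem}

The proof uses one fact about convex polytopes, that is, convex hulls of finite
sets.

\begin{lemma}\label{lem:bound}
Let $K\subset\mathbb R^d$ be a convex polytope and $\rho$ an affine function that
is nonnegative on $K$. If a polynomial $q$ vanishes at every zero of $\rho$ in
$K$, then $|q|\le C\rho$ on $K$ for some constant $C\ge0$.
\end{lemma}
\begin{proof}
If $\rho$ has no zero in $K$, then $|q|/\rho$ is bounded by compactness.
Otherwise fix a zero $\bm z\in K$. For each vertex $\bm w_i$ of $K$, put
$\bm w_i'=\bm w_i$ if $\rho(\bm w_i)=0$ and $\bm w_i'=\bm z$ if $\rho(\bm w_i)>0$.
As there are finitely many vertices, some $C_0\ge0$ satisfies
$\|\bm w_i-\bm w_i'\|\le C_0\rho(\bm w_i)$ for all $i$.

Write $\bm x\in K$ as a convex combination $\sum_it_i\bm w_i$ and set
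$\bm x'=\sum_it_i\bm w_i'\in K$. Since $\rho$ is affine, $\rho(\bm x')=0$ and
$\|\bm x-\bm x'\|\le C_0\rho(\bm x)$. Hence
\[
|q(\bm x)|=|q(\bm x)-q(\bm x')|\le C_0\Big(\max_K\|\nabla q\|\Big)\rho(\bm x).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Fix $T$, and cut all elements along the $d+1$ hyperplanes $\lambda_{T,i}=0$. This
writes $\Omega$ as a finite union of convex polytopes $K$, on each of which
$\rho_T$ is affine and $u_T-u_h$ is a polynomial. Every zero of $\rho_T$ lies in
$T$, where $u_T-u_h=0$. So Lemma~\ref{lem:bound} applies on each $K$. Let $M$ be
the largest of the resulting constants, over all $T$ and $K$. Then $g_T\le u_h$ on
$\Omega$ and $g_T=u_h$ on $T$. Since the elements cover $\Omega$, this
proves~\eqref{eq:max}.
\end{proof}

\begin{remark}
For $u_h=1-|x|$ on the mesh $\{[-1,0],[0,1]\}$, formula~\eqref{eq:max} reads
\[
1-|x|=\max\{1+x-M\ReLU(x),\ 1-x-M\ReLU(-x)\},
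\]
and it holds exactly when $M\ge2$.
\end{remark}

\section{Representation of Lagrange finite element functions by
ReLU--ReLU$^2$ networks}\label{sec:dnn}
In this section we evaluate~\eqref{eq:max} by a network, which we build one layer
at a time.

\begin{definition}
A layer \emph{holds} a function $f$ if $f$ agrees on $\Omega$ with an affine
function of the outputs of that layer. It holds a vector if it holds each
component.
\end{definition}
The functions held by a layer form a linear space that contains the constants.
Any of them can be fed to a neuron of the next layer or, at the last layer, taken
as the output. The input layer holds $\bm x$.

\begin{properties}\label{pro:cost}
If a layer holds $f$ and $g$, then the next layer can be made to hold
\begin{enumerate}
\item $\ReLU(f)$ or $f$, at the cost of one neuron each;
\item $\max\{f,g\}$ or $fg$, at the cost of two neurons each.
\end{enumerate}
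\end{properties}
\begin{proof}
The case of $\ReLU(f)$ is clear. As $f$ is continuous and $\Omega$ is compact,
$f+c\ge0$ on $\Omega$ for some constant $c$. On $\Omega$ we then have
\[
f=\ReLU(f+c)-c,\qquad f^2=\big(\ReLU^2-2c\ReLU\big)(f+c)+c^2,
\]
so a copy or a square costs one neuron. Finally,
$\max\{f,g\}=f+\ReLU(g-f)$ and $4fg=(f+g)^2-(f-g)^2$.
\end{proof}

\paragraph{Representation of a group of elements.}
All the polynomials $u_T$ are combinations of the same $D$ monomials. We can
therefore generate one monomial per layer and share it among several elements.

\begin{lemma}\label{lem:group}
Let $T_1,\dots,T_m\in\mathcal T$, and suppose that a layer holds $\bm x$ and
functions $r_1,\dots,r_m$. Then one can append $D+1$ layers, of at most $3m+2d+1$
neurons each, such that the last one holds $\bm x$ and $\max\{r_s,g_{T_s}\}$ for
$s=1,\dots,m$.
\end{lemma}
\begin{proof}
List the multi-indices $\bm\alpha=(\alpha_1,\dots,\alpha_d)$ with
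$|\bm\alpha|\le k$ in increasing lexicographic order. To the $j$-th of them attach
the vector of partial products
\[
\bm y^j=\big(x_1^{\alpha_1},\ x_1^{\alpha_1}x_2^{\alpha_2},\ \dots,\
x_1^{\alpha_1}\cdots x_d^{\alpha_d}\big).
\]
Then $\bm y^1=(1,\dots,1)$, and the last components $y_d^1,\dots,y_d^D$ form a
basis of $\mathbb P_k$. The successor of $\bm\alpha$ in the list is
$(\alpha_1,\dots,\alpha_{i-1},\alpha_i+1,0,\dots,0)$ for some $i$, so
\begin{equation}\label{eq:step}
\bm y^{j+1}=\big(y_1^j,\dots,y_{i-1}^j,\ x_iy_i^j,\dots,x_iy_i^j\big).
\end{equation}
This step takes $i-1$ copies and a single product, hence at most $d+1$ neurons.

Put $\lambda_{T,j}=0$ for $j>d+1$. Since $D\ge d+1$, there are numbers $c_{s,j}$
with
\[
g_{T_s}=\sum_{j=1}^{D}\Big(c_{s,j}\,y_d^j-M\ReLU(-\lambda_{T_s,j})\Big).
\]
Let $G_s^j$ be the sum of the first $j$ terms, with $G_s^0=0$. For $j=1,\dots,D$
in turn, let the $j$-th new layer hold the following functions.
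\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
functions & neurons\\ \hline
$\bm x$ & $d$\\
$\bm y^j$ & at most $d+1$\\
$r_s$,\quad $G_s^{j-1}$,\quad $\ReLU(-\lambda_{T_s,j})$\qquad$(1\le s\le m)$ & $3m$
\end{tabular}
\end{center}
By Properties~\ref{pro:cost} this is possible for $j=1$, because $\bm y^1$ and
$G_s^0$ are constant and $\lambda_{T_s,1}$ is affine in $\bm x$. Once layer $j$ is
built, it also holds $G_s^j$, by linearity. Together with~\eqref{eq:step}, this
allows us to build layer $j+1$ whenever $j<D$. Layer $D$ holds $\bm x$, $r_s$ and
$G_s^D=g_{T_s}$. One more layer, of $d+2m$ neurons, copies $\bm x$ and forms the
$m$ maxima.
\end{proof}

\paragraph{Representation on the whole mesh.}
We now come to the main theorem. Its last sentence gives the bounds
of~\cite[Theorem~4.2]{hexu}.

\begin{theorem}\label{thm:main}
Let $u_h$ be a $P_k$ Lagrange finite element function on any simplicial mesh
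$\mathcal T$. For every integer $m\ge1$ there is
$\widetilde u_h\in\Sigma^{1,2}_{n_{1:L}}$ with $\widetilde u_h=u_h$ on $\Omega$ and
\begin{equation}\label{eq:general}
L=(D+1)\Big\lceil\frac{\#\mathcal T}{m}\Big\rceil+\lceil\log_2m\rceil,
\qquad \max_jn_j\le3m+2d+1 .
\end{equation}
The choice $m=\tau_0$ gives
\begin{equation}\label{eq:sharp}
L\le3N+\lceil\log_2\tau_0\rceil,\qquad \max_jn_j\le3\tau_0+2d+1 .
\end{equation}
In particular, this network satisfies the bounds of He and Xu for vertex-convex
meshes,
\begin{equation}\label{eq:convex}
\begin{aligned}
L&\le\sum_{\ell}\eta_\ell\Big(\lceil\log_2\tau_\ell\rceil
+\max\big\{\lceil\log_2(\ell+1)\rceil,\lceil\log_2(k-\ell-1)\rceil\big\}+3\Big),\\
\max_jn_j&\le4\max_\ell\big\{\max\{\ell+1,k-\ell-1\}\,\tau_\ell\big\}+2d+1,
\end{aligned}
\end{equation}
as well as their bounds for arbitrary meshes,
\begin{equation}\label{eq:arbitrary}
\begin{aligned}
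L&\le\big(\lceil\log_2\tau_0\rceil+\lceil\log_2(d+1)\rceil
+\lceil\log_2k\rceil+7\big)\sum_\ell\eta_\ell,\\
\max_jn_j&\le4(d+1)\min\{d,k+1\}\,\tau_0+2d+1 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Divide $\mathcal T$ into $\lceil\#\mathcal T/m\rceil$ groups of $m$ elements,
repeating an element to fill the last group. The input layer holds $\bm x$ and the
constants $r_1=\dots=r_m=\min_\Omega u_h$. Apply Lemma~\ref{lem:group} to each
group in turn. By Theorem~\ref{thm:max}, we arrive at a layer that holds $m$
functions whose maximum on $\Omega$ is $u_h$. Take maxima in pairs, copying any
unpaired function. After $\lceil\log_2m\rceil$ further layers of at most $m$
neurons, the last layer holds $u_h$. This proves~\eqref{eq:general}.

The elements containing a given point of $\Omega$ intersect in a common face, so
they share a vertex, and there are at most $\tau_0$ of them. Counting the pairs
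formed by an element and one of its interpolation points therefore gives
$D\,\#\mathcal T\le\tau_0N$. Since $2\le D\le N$,
\[
(D+1)\Big\lceil\frac{\#\mathcal T}{\tau_0}\Big\rceil
\le\frac32\Big(\frac{D\,\#\mathcal T}{\tau_0}+D\Big)\le3N,
\]
which proves~\eqref{eq:sharp}.

In the depth bounds of~\eqref{eq:convex} and~\eqref{eq:arbitrary}, every
$\eta_\ell$ is multiplied by at least $3$, and $\eta_0\ge1$ is multiplied by at
least $3+\lceil\log_2\tau_0\rceil$. Both bounds are thus at least
$3N+\lceil\log_2\tau_0\rceil$. Both width bounds are at least $4\tau_0+2d+1$; for
the first, take $\ell=0$. Hence~\eqref{eq:sharp} implies all four.
\end{proof}

\begin{remark}
Vertex-convexity was never used, so~\eqref{eq:convex} holds on every simplicial
mesh. By adding idle neurons we may take $n_j=3m+2d+1$ for all $j$. One
architecture then serves the whole finite element space, and its width does not
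depend on $k$.
\end{remark}

\section{An application to approximation by networks of fixed
width}\label{sec:approx}
In this section $\Omega=[0,1]^d$. Taking $m=1$ in Theorem~\ref{thm:main} recovers
the approximation rate of~\cite[Theorem~5.1]{hexu}, without the factor $k$ in the
width or the factor $\log k$ in the depth.

\begin{theorem}\label{thm:approx}
For every integer $n\ge1$ there is an architecture with $n_j=2d+4$ and
$L\le2(d+1)!\,k^dn^d$ such that, for $p\in[2,\infty]$, $s\in\{0,1\}$ and
$u\in W^{k+1,p}(\Omega)$,
\[
\inf_{\widetilde u\in\Sigma^{1,2}_{n_{1:L}}}\|u-\widetilde u\|_{W^{s,p}(\Omega)}
\le C\,n^{-(k+1-s)}\|u\|_{W^{k+1,p}(\Omega)},
\]
where $C$ depends only on $d$, $k$ and $p$.
\end{theorem}
\begin{proof}
The Kuhn triangulation~\cite{kuhn} of the grid with spacing $h=1/n$ has $d!\,n^d$
elements, all of one shape. On these meshes, the classical finite element
estimate~\cite{scottzhang} provides a $P_k$ Lagrange function $u_h$ with
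$\|u-u_h\|_{W^{s,p}(\Omega)}\le Ch^{k+1-s}\|u\|_{W^{k+1,p}(\Omega)}$.
By~\eqref{eq:general} with $m=1$, it is represented with width $2d+4$ and depth
\[
(D+1)\,d!\,n^d\le2(k+1)\cdots(k+d)\,n^d\le2(d+1)!\,k^dn^d . \qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:concl}
The representation theorem of He and Xu follows from the penalty
formula~\eqref{eq:max}, a term-by-term evaluation of that formula, and a count of
incidences. Conformity of the mesh enters only in the count. The proof of
Theorem~\ref{thm:max} applies unchanged to continuous piecewise polynomials on any
finite union of convex polytopes, if the $\lambda_{T,i}$ are replaced by affine
functions that define the cells.

The argument bypasses the formulas and logarithmic-depth networks for individual
basis functions in~\cite{hexu}, which remain useful when the basis itself is
wanted. Like the theorem it reproves, Theorem~\ref{thm:main} asserts equality
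only on $\Omega$ and does not bound the weights. Here the constant $M$ depends on
$u_h$ and may be large, because each polynomial piece is evaluated far from its
element. It would be interesting to know how small the weights can be made under
the constraints~\eqref{eq:sharp}.

\end{document}
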